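# Near-Optimal Differentially Private Federated Learning against a Byzantine Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

A server with $s$ trusted records minimizes a strongly convex risk in $d$ dimensions with the help of $n$ workers. Each worker holds $m$ records and requires $(\epsilon,\delta)$-differential privacy, and only a fraction $\gamma$ of the workers is honest. Xiang, Wang, Lin and Wang gave a protocol for this setting. Their error bound is never below $\sqrt{d/s}$, which the server can achieve alone.

We give a protocol whose error is, up to logarithmic factors,
$$\frac1{\sqrt s}+\min\left\{\sqrt{\frac ds},\ \frac1{\sqrt m}\sqrt{1+\frac d{\gamma^2n}}+\frac{\sqrt d}{m\epsilon}\sqrt{1+\frac d{\gamma n}}\right\},$$
once this quantity is small relative to the conditioning of the problem. For $\gamma\le1/2$ we prove a lower bound for all interactive protocols that differs only in having $\gamma n$ in place of $\gamma^2n$. This determines the minimax error up to logarithms whenever $\gamma$ is constant, or $n\ge d/\gamma^2$, or $m\epsilon^2\le\gamma d$.

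## 1 Introduction

In federated learning (FL), the workers and the server have reasons to distrust each other. Workers protect their records with differential privacy (DP). The server must cope with Byzantine workers, who send arbitrary messages. When these form a majority, the server needs independent information, usually a small trusted dataset.

Xiang et al. [1] combined the two protections. Their main result (Theorem 4 there) allows any number of Byzantine workers, but its error bound contains a term of order $\sqrt{d/s}$ however many records the workers hold. It therefore shows no benefit from the workers, and it is informative only when the trusted dataset grows with the model. Liu et al. [3] later removed the dimension from this term. Their method has no privacy guarantee and loses polynomial factors in $1/\gamma$.

**Contributions:**

**1) A dimension-free trusted dataset.** We reduce the server's term from $\sqrt{d/s}$ to $1/\sqrt s$, with DP and against an omniscient attacker (Theorem 4). For example, if $n\ge d/\gamma^2$, $m\ge s$ and $m\epsilon\ge\sqrt{ds}$, the whole bound is $\tilde O(1/\sqrt s)$. This improves on [1] by a factor $\sqrt d$ and removes the polynomial dependence on $\gamma$ in [3].

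**2) A lower bound for all protocols.** The privacy term is optimal for every $\gamma\le1/2$ (Theorem 5). In particular, a floor of $\min\{\sqrt{d/s},\sqrt d/(m\epsilon)\}$ remains with arbitrarily many workers and rounds, even if the server uses its secret data to choose its questions.

**3) Two variants.** The server in Theorem 4 takes exponential time. A polynomial-time variant is within $\tilde O(\gamma^{-1/2})$ of the lower bound. A second variant matches the lower bound for all $\gamma\le1/2$ on well-conditioned problems, provided the attacker sees the honest messages but not the honest records (Theorem 6).

## 2 Background and Preliminaries

### 2.1 Federated Learning

Worker $i\in[n]$ holds a dataset $D_i$ of $m$ records, and the server holds a dataset $D_0$ of $s$ records. All records are i.i.d. from a distribution $\mathcal P$. The goal is to find the minimizer $w^*$ of $F(w)=\mathbb E f(x;w)$ over a compact convex set $\Theta\subset\mathbb R^d$ of diameter at most $R_0$. Fix a failure probability $\zeta\in(0,1)$, and write $\|Y\|_{\psi_1}=\inf\{t>0:\mathbb Ee^{|Y|/t}\le2\}$.

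**Assumption 1.** $F$ is $\mu$-strongly convex, $\nabla F=\mathbb E\nabla f$ is $L$-Lipschitz, and $\nabla F(w^*)=0$. With probability at least $1-\zeta/2$, the map $\nabla f(x;\cdot)$ is $L_1$-Lipschitz for all $nm+s$ records $x$.

**Assumption 2.** For all $w\in\Theta$ and all unit vectors $u$,
$$\|\langle u,\nabla f(x;w)-\nabla F(w)\rangle\|_{\psi_1}\le\sigma_1+\sigma_2\|w-w^*\|.$$

These follow from the hypotheses of [1] applied to single records, with each pair of sub-exponential parameters there merged into one. The constant $L_1$ enters our bounds only through a logarithm. Let $\kappa=L/\mu$.

### 2.2 Differential Privacy

A protocol has finitely many rounds. In each round the server sends a message to every worker, who replies using its own data, coins and history. The protocol is *$(\epsilon,\delta)$-DP* if, for every honest worker and every strategy of the other parties, their joint view $Y$ satisfies
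$$\Pr(Y\in A\mid D)\le e^\epsilon\Pr(Y\in A\mid D')+\delta$$
for all events $A$ and all datasets $D,D'$ of that worker that differ in one record. We assume $\epsilon\le1$.

We use the following fact [13]. Adaptively chosen queries with $\ell_2$-sensitivities $\Delta_j$, answered with noise $\mathcal N(0,\nu_j^2I)$ on a fixed schedule, are $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP, where $\rho=\sum_j\Delta_j^2/(2\nu_j^2)$.

## 3 Problems and Existing Solutions

### 3.1 Problem Setting

**Attacker:** The attacker knows $\mathcal P$, the protocol and all worker datasets, and it sees every message. It may corrupt a worker at any time, even after reading that worker's current reply, which it may then replace. It corrupts at most $n-h$ workers, where $h=\gamma n\ge1$ is an integer. It does not see $D_0$ or future coins. A fixed set of fake workers is a special case. We call the attacker *message-only* if it does not see the records of workers that are still honest.

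**Defender:** As in [1], the server is honest but curious, knows $\gamma$, and keeps $D_0$ secret. It also knows the constants in Assumptions 1 and 2.

### 3.2 Existing Solutions

Table 1 compares guarantees that allow a Byzantine majority.

| Method | DP | Error |
|---|---|---|
| FLTrust [2] | no | $\sqrt{d/s}$ |
| Xiang et al. [1] | yes | $\sqrt{d/s}$ plus a privacy term |
| Liu et al. [3] | no | $1/\sqrt{\gamma s}+1/(\gamma\sqrt m)$ |
| Theorem 6(a), polynomial time | yes | $1/\sqrt s+\min\{\sqrt{d/s},\tau/\sqrt\gamma\}$ |
| Theorem 4, matched by Theorem 5 | yes | $1/\sqrt s+\min\{\sqrt{d/s},\tau\}$ |

*Table 1: Rates for $n\ge d/\gamma^2$, where $\tau=1/\sqrt m+\sqrt d/(m\epsilon)$. Logarithms and constants of the loss are omitted. For randomly placed corruptions, the second term of [3] improves to $1/\sqrt{\gamma m}$.*

1) *Trusted data without privacy.* Charikar, Steinhardt and Valiant [10] introduced semi-verified learning, in which untrusted data produce a short list and trusted data select from it. Our two stages follow this plan. The lower bound in [3] concerns distributions with only bounded covariance, so it does not conflict with our sub-exponential result.

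2) *Privacy and robustness without trusted data.* Allouah et al. [4] found the optimal empirical risk under an honest majority, and Islamov et al. [5] study convergence under weaker assumptions. Recent minimax results cover a trusted server [6] and univariate estimation with a minority of contaminated batches [7]. Manipulation attacks that cost a factor $\sqrt d$ are known for non-interactive local DP [8, 9]. Theorem 5 establishes such a cost with full interaction, many records per worker, and secret server data.

## 4 Our Approach

### 4.1 Method Overview

The server runs projected gradient descent, and each step makes one *query* for an average of recent gradients. The first aggregation stage turns the workers' noisy answers into a short list. The second stage selects from this list using $D_0$.

Throughout, $c$ and $C$ are absolute constants, $C_0$ is a sufficiently large absolute constant chosen after them, and
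$$\ell=C_0\ln\left(\frac{2\kappa ndms}{\epsilon\delta\zeta}\Big(1+\frac{(L+L_1)R_0}{\sigma_1}\Big)\right).$$
Define
$$\mathsf W(k)=\frac1{\sqrt m}\sqrt{1+\frac dk}+\frac{\sqrt d}{m\epsilon}\sqrt{1+\frac dh},\qquad W=\min\Big\{\sqrt{\frac ds},\ \mathsf W(\gamma h)\Big\},$$
$$R_*=2\ell^8\,\frac{\sigma_1}{\mu}\Big(\frac1{\sqrt s}+W\Big).$$

### 4.2 Modifying the DP Protocol

Splitting a privacy budget over $T$ steps multiplies the error of each step by $\sqrt T$. Random errors would average out, but Byzantine errors need not. We therefore estimate gradient sums on dyadic intervals, as in private continual counting [14, 15], and give longer intervals more budget.

Let $T=2^J$, and let $b_t$ be the largest power of two dividing $t$. Query $t$ has *target* and *weight*
$$g_t=\frac1{b_t}\sum_{t-b_t<j\le t}\nabla F(w_j),\qquad\omega_t=\frac{b_t}T.$$
Given answers $\hat g_t$, start from $w_1\in K$ and $G_0=0$. For $1\le t<T$, set
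$$G_t=G_{t-b_t}+b_t\hat g_t,\qquad w_{t+1}=\Pi_K\big(w_t-\eta(G_t-G_{t-1})\big),\qquad\eta=\frac R{JT\Delta},\tag{1}$$
where $\Pi_K$ is Euclidean projection.

**Theorem 1 (Convergence Behavior).** *Let $K$ be closed and convex with diameter at most $R$. Let $F$ be convex and differentiable with minimizer $w^*\in K$, and let $\|\nabla F\|\le\Delta\sqrt T$ on $K$, where $J\ge1$. If $\|\hat g_t-g_t\|\le\Delta/\sqrt{\omega_t}$ for all $t<T$, then $\bar w=\frac1T\sum_{t\le T}w_t$ satisfies*
$$F(\bar w)-F(w^*)\le64J(J+2)^2R\Delta.$$

*Proof.* See A.1. ∎

This statement is deterministic and needs no smoothness. Its proof uses the shift inequality behind Zames–Falb multipliers [16]. Related conditions on sums of gradient errors were used for smooth objectives in [17].

We restart with shrinking radii, which is a standard device (see [26]).

> **Algorithm 1 (Private and robust learning).** Let $T$ be the least power of two with $T\ge\kappa^2\ell^6$. Set $K=\Theta$ and $R=R_0$. While $R\ge R_*$, run one *epoch*:
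> 1. Run (1) with $\Delta=\mu R/\ell^3$.
> 2. Replace $K$ by $\{w\in\Theta:\|w-\bar w\|\le R/4\}$, and then $R$ by $R/2$.
>
> Output any $\hat w\in K$.

For a query of weight $\omega$ in an epoch of radius $R$, put
$$\sigma=\sigma_1+\sigma_2R,\qquad\bar\sigma=\sigma+LR,\qquad B=2\ell\bar\sigma\sqrt d,$$
$$\nu=\frac{\ell^2B}{m\epsilon\sqrt\omega},\qquad\lambda=\frac{\ell^4\bar\sigma W}{\sqrt\omega},\qquad\theta=\frac{\ell^2\sigma}{\sqrt{s\omega}}.$$
Each query is repeated in $r_*=\lceil\log_2(2/\gamma)\rceil$ successive rounds. In round $r$, an honest worker $i$ sends
$$y_i^r=\frac1{mb_t}\sum_{x\in D_i}\ \sum_{t-b_t<j\le t}\operatorname{clip}_B\big(\nabla f(x;w_j)\big)+z_i^r,\qquad z_i^r\sim\mathcal N(0,\nu^2I).\tag{2}$$
Here $\operatorname{clip}_B$ is projection onto the ball of radius $B$, and the noise is fresh in every round.

### 4.3 First-stage Aggregation

**Design strategy:** If all directions are tested, many honest uploads look like outliers in some direction. Each round therefore reduces the set of directions that matter. The noise of the next round is independent of this smaller set, so the next test can be stricter.

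For a finite set $U$ of unit vectors, let $\|y\|_U=\max_{u\in U}|\langle u,y\rangle|$, which is $0$ if $U$ is empty. Let $k_r=h2^{-r-1}$.

> **Algorithm 2 (First stage).** Let $U_1$ be a $1/2$-net of the unit sphere with $|U_1|\le5^d$, and let $\mathcal C_0=\mathbb R^d$. For $r=1,\dots,r_*$:
> 1. Let $\mathcal C_r$ consist of those $y\in\mathcal C_{r-1}$ that have a *support*. A support is a set of $h$ workers of which, for each $u\in U_r$, fewer than $k_r$ have $|\langle u,y_i^r-y\rangle|>2\lambda$.
> 2. Let $\mathcal L_r$ be a maximal subset of $\mathcal C_r$ whose pairwise $\|\cdot\|_{U_r}$-distances exceed $4\lambda$.
> 3. Form $U_{r+1}\subseteq U_r$ by keeping, for each pair in $\mathcal L_r$, one direction that attains its distance.
>
> Return $\mathcal L=\mathcal L_{r_*}$, or $\{0\}$ if this set is empty.

Counting overlaps of supports is standard in list decoding [11]. The new step is the repeated pruning of directions against fresh DP noise.

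**Theorem 2 (Byzantine Resilience).** *For all uploads, $|\mathcal L_r|\le n^{2k_r+1}$ and $|\mathcal L|\le2/\gamma$. If a point $g$ has a support in every round, then some point of $\mathcal L$ is within Euclidean distance $32r_*\lambda$ of $g$.*

*Proof.* Two points of $\mathcal L_r$ differ by more than $4\lambda$ along some $u\in U_r$. Along $u$, every upload is more than $2\lambda$ from one of the two points. Hence their supports share fewer than $2k_r$ workers. Each support contains a set of size $\lceil2k_r\rceil\le h$, and no such set lies in two supports. This proves the first bound.

In the last round, $2k_r\le\gamma h/2$. If there were $q=\lceil2/\gamma\rceil$ supports, their union would have size greater than $qh-\binom q2\gamma h/2\ge qh/2\ge n$. This proves the second bound.

By maximality, each point of $\mathcal C_r$ is within $4\lambda$ of $\mathcal L_r$ in $\|\cdot\|_{U_r}$, and hence also in $\|\cdot\|_{U_{r+1}}$. The two seminorms agree on differences of points of $\mathcal L_r$. Therefore
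$$\|y-y'\|_{U_r}\le\|y-y'\|_{U_{r+1}}+16\lambda\qquad(y,y'\in\mathcal C_r).$$
Choose $y\in\mathcal L$ with $\|y-g\|_{U_{r_*}}\le4\lambda$. Both $y$ and $g$ lie in every $\mathcal C_r$, so
$$\|y-g\|\le2\|y-g\|_{U_1}\le2\big(4+16(r_*-1)\big)\lambda\le32r_*\lambda.\qquad∎$$

### 4.4 Second-stage Aggregation

Let $g_0$ be the average of the unclipped gradients over $D_0$ and over the points of the current query. Let $V$ be the set of unit vectors along differences of points of $\mathcal L$. The server draws its answer from $\mathcal L$ with
$$\Pr(\hat g=y)\ \propto\ \exp\big(-\|y-g_0\|_V/\theta\big).\tag{3}$$
This is minimum-distance selection by the exponential mechanism, as in [18]. The randomization limits what the broadcasts reveal about $D_0$, so the same trusted records can serve every query. The idea comes from adaptive data analysis [19, 20].

### 4.5 Final Byzantine-resilient Protocol

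If $\mathsf W(\gamma h)<\sqrt{d/s}$, each query of Algorithm 1 is answered by (2), Algorithm 2 and (3). Otherwise the workers are not contacted, and the server answers with its own average of clipped gradients.

By the choice of $C_0$, each of $J+2$, $r_*$, $\ln(1/\delta)$ and the number of epochs is at most $\ell/100$. Hence there are at most $\kappa^2\ell^8$ rounds. The weights in one epoch sum to $J/2$, so
$$\sum_{\text{all queries}}\omega\le\ell^2/10^4.\tag{4}$$

## 5 Theoretical Guarantees

**Theorem 3 (Privacy Guarantee).** *The protocol is $(\epsilon,\delta)$-DP, with no assumption on the data.*

*Proof.* See A.2. ∎

**Theorem 4 (Utility and Robustness).** *Suppose Assumptions 1 and 2 hold and*
$$\frac{\sigma_2}{\sqrt s}+(L+\sigma_2)W\le\frac\mu{2\ell^8}.\tag{5}$$
*For every $\gamma\in(0,1]$ and every attacker, with probability at least $1-\zeta$,*
$$\|\hat w-w^*\|\le2\ell^8\,\frac{\sigma_1}\mu\Big(\frac1{\sqrt s}+W\Big).$$

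*Proof.* See A.3. ∎

Condition (5) is a sample-size requirement. Its first term needs only $s=\tilde\Omega(\sigma_2^2/\mu^2)$, whereas the uniform bound on the server's gradient used in [1] needs $s$ of order $d$. Once (5) holds, $L$ affects the error only through $\ell$.

**Theorem 5 (Lower Bound).** *Let $\gamma\le1/2$ and $\delta\le\epsilon^2/d$. For all $\mu,\sigma_1>0$ there is a quadratic loss with the following property. For every $(\epsilon,\delta)$-DP protocol there are a distribution, satisfying Assumptions 1 and 2 with $L=L_1=\mu$ and $\sigma_2=0$, and a message-only attacker such that, with probability at least $1/3$,*
$$\|\hat w-w^*\|\ge c\,\frac{\sigma_1}\mu\left(\frac1{\sqrt s}+\min\Big\{\sqrt{\frac ds},\ \mathsf W(h)\Big\}\right).$$

*Proof.* See A.4. ∎

The two bounds differ only in $\mathsf W(\gamma h)$ versus $\mathsf W(h)$. These have the same order if $\gamma=\Omega(1)$, or $\gamma^2n\ge d$, or $m\epsilon^2\le\gamma d$. In each case Theorem 4 is minimax optimal up to logarithms.

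**Theorem 6 (Variants).** *There are protocols satisfying Theorems 3 and 4 with $W$ redefined as follows, including in (5).*

*(a) $W=\min\{\sqrt{d/s},\mathsf W(h)/\sqrt\gamma\}$. The running time is polynomial in $n,d,m,s,\kappa,\ell$, given gradients and projections.*

*(b) Against message-only attackers, $W=\min\{\sqrt{d/s},\mathsf W'(h)\}$. Here $\mathsf W'$ is $\mathsf W$ with $m$ replaced by $m'=\lfloor m/(\kappa^2\ell^8)\rfloor$, and we assume $m'\ge1$.*

*Proof.* See A.5. ∎

## 6 Conclusion

Under DP and a Byzantine majority, the trusted dataset need not grow with the dimension, and the cost of privacy is now determined up to logarithms. Three questions remain open:

- For omniscient attackers, a gap of at most $\gamma^{-1/2}$ remains in the sampling term outside the three regimes above.
- The lower bound for $h\gg d$ uses adaptive corruption, and we do not prove it for a fixed Byzantine set.
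- We have not optimized the logarithmic factors or run experiments, so the practical value of the protocol is untested.

## A Supplementary Material: Proofs

### A.1 Proof of Theorem 1

We work with finitely supported sequences $\mathbb Z\to\mathbb R^d$ under the inner product $\sum_t\langle x_t,y_t\rangle$. Let $(Sx)_t=x_{t-1}$ and $A_k=(I+S+\dots+S^{k-1})/k$.

For $1\le t\le T$, put $x_t=w_t-w^*$, $a_t=\nabla F(w_t)$ and $p_t=\eta a_t+q_t$. Here $q_1=0$, and for $t\ge2$,
$$q_t=w_{t-1}-\eta(G_{t-1}-G_{t-2})-w_t$$
is the projection residual. Extend these sequences by zero, and let $\xi=(I-S)x+p$.

**Step 1: $\|A_k\xi\|\le8R/\sqrt k$ for all $k\ge1$.** Let $E_t=G_t-\sum_{j\le t}a_j$ for $1\le t<T$, and $E_t=0$ otherwise. Unrolling (1) gives
$$E=\sum_{j=1}^{T-1}b_j(\hat g_j-g_j)\,\mathbf 1_{[j,\,j+b_j)}.$$
Write $E=\sum_{l=0}^{J-1}E^{(l)}$, where $E^{(l)}$ collects the terms with $b_j=2^l$. It consists of $T/2^{l+1}$ constant blocks of length $2^l$, separated by gaps of length $2^l$. Its values have squared norm at most $\Delta^2T2^l$.

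If $k\le2^l$, each block contributes at most $2k$ nonzero entries to $(I-S^k)E^{(l)}$, and these entries are disjoint. The squared norm is then at most $T^2\Delta^2k$. If $k>2^l$, it is at most $4\|E^{(l)}\|^2\le2T^2\Delta^2k$. Summing over levels gives
$$\eta\|(I-S^k)E\|\le R\sqrt{2k},\qquad\eta\|E_t\|\le R.$$
The gradient bound gives $\eta\|a\|\le\eta T\Delta\le R$.

For $2\le t\le T$ we have $\xi_t=\eta(a_t-a_{t-1}-E_{t-1}+E_{t-2})$. Thus $\xi$ equals $\eta(I-S)(a-SE)$ plus two boundary terms, namely $x_1$ at time $1$ and $-x_T+\eta a_T-\eta E_{T-1}$ at time $T+1$. Their norms sum to at most $4R$. Since $kA_k(I-S)=I-S^k$,
$$\|kA_k\xi\|\le2R+R\sqrt{2k}+4R\sqrt k\le8R\sqrt k.$$

**Step 2: a bound on correlations.** Let $\Gamma_k=\|(I-S^k)x\|^2$ and $M=\sup_{k\ge1}\Gamma_k/k<\infty$. From $A_k-A_{2k}=\frac12A_k(I-S^k)$ we get
$$I=A_T+\frac12\sum_{l=0}^{J-1}A_{2^l}(I-S^{2^l}).$$
The adjoint of $A_k$ is a shift of $A_k$, so Step 1 also bounds $\|A_k^*\xi\|$. Moreover, $2\|x\|^2=\Gamma_T\le TM$. Applying Cauchy–Schwarz to each term gives, for every integer $j$,
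$$|\langle\xi,S^jx\rangle|\le8R\sqrt M\,(1+J/2)=:X.$$

**Step 3: convexity.** Let $\Phi_t=\eta(F(w^*+x_t)-F(w^*))\ge0$. For all integers $t,t'$,
$$\Phi_t-\Phi_{t'}\le\langle p_t,x_t-x_{t'}\rangle.\tag{6}$$
For $1\le t\le T$ this follows from convexity and the optimality condition for projections. For other $t$, we have $\Phi_t=0$ and $p_t=0$.

Summing (6) over $t\in\mathbb Z$ with $t'=t-k$ gives $\langle p,(I-S^k)x\rangle\ge0$. Hence
$$\tfrac12(\Gamma_1+\Gamma_k-\Gamma_{k-1})=\langle(I-S)x,(I-S^k)x\rangle\le\langle\xi,(I-S^k)x\rangle\le2X.$$
Since $\Gamma_0=0$, we obtain $M\le4X=16(J+2)R\sqrt M$. Therefore $X\le64(J+2)^2R^2$.

Finally, (6) with $t'=0$ gives $\sum_t\Phi_t\le\langle p,x\rangle=\langle\xi,x\rangle-\Gamma_1/2\le X$. Divide by $\eta T=R/(J\Delta)$ and apply Jensen's inequality. ∎

### A.2 Proof of Theorem 3

The schedule of $B$ and $\nu$ is fixed in advance, and (2) has sensitivity $2B/m$ for any query points. By (4),
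$$\rho=\frac{2r_*\epsilon^2}{\ell^4}\sum\omega\le\frac{\epsilon^2}\ell.$$
Since $\ln(1/\delta)\le\ell/100$, we have $\rho+2\sqrt{\rho\ln(1/\delta)}\le\epsilon$. ∎

### A.3 Proof of Theorem 4

Call an event *negligible* if its probability is at most $e^{-c\ell}$. For large $C_0$, a union of $(\kappa n\ell)^{O(1)}$ negligible events has probability at most $\zeta^2/12$. Let $\mathcal G$ be the Lipschitz event of Assumption 1. Note that (5) implies $W\le1$.

We use Bernstein's inequality [27]. An average of $N$ independent variables of $\psi_1$-norm at most $b$ is within $Cb(\sqrt{t/N}+t/N)$ of its mean, except with probability $2e^{-t}$.

For a query with target $g$, write the honest upload (2) as $g+e_i+z_i^r$. The sampling error $e_i$ and the noise $z_i^r$ are defined for all $n$ workers, whether corrupted or not.

**Lemma 1.** *Fix an epoch, and put $\upsilon_k=(1+d/k)/m$. On $\mathcal G$, outside a negligible event, the following holds for all queries whose points lie within $R$ of $w^*$, all unit $u$, and all $k\le n$. The $k$-th largest of the numbers $|\langle u,e_i\rangle|$ is at most $\ell\bar\sigma(\sqrt{\upsilon_k}+\upsilon_k)$.*

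*Proof.* Fix $w\in\Theta$ within $R$ of $w^*$. Then $\|\langle u,\nabla f(x;w)\rangle\|_{\psi_1}\le2\bar\sigma$, and clipping preserves this bound. A union bound over coordinates gives $\Pr(\|\nabla f\|>2\bar\sigma\sqrt d\,t)\le2de^{-t}$. Clipping therefore moves the mean by at most $4\bar\sigma d^{3/2}e^{-\ell}\le\bar\sigma/\sqrt m$.

Let $e_i(w)$ be the sampling error at the single point $w$. For a set $A$ of $k$ workers,
$$\sup_{\|u\|=1}\frac1k\sum_{i\in A}|\langle u,e_i(w)\rangle|\le2\max_{u\in U_1}\ \max_{\text{signs}}\ \frac1k\sum_{i\in A}\pm\langle u,e_i(w)\rangle.\tag{7}$$
For fixed $u$ and signs, the last expression is an average of $km$ independent terms. Apply Bernstein's inequality with $t=c(k+d)\ell$, so that $t/(km)=c\ell\upsilon_k$.

Now take a union bound over $k$, the at most $(2n)^k$ signed sets, $U_1$, and a net of points $w$ with mesh $\sigma_1/((L+L_1)\sqrt m)$. For each $k$, the logarithm of the number of events is $O((k+d)\ell/C_0)$, so the total failure probability is negligible.

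On $\mathcal G$, each $e_i(\cdot)$ is $(L+L_1)$-Lipschitz, so leaving the net costs at most $\sigma_1/\sqrt m$. For small $c$, the left side of (7) is thus at most $\ell\bar\sigma(\sqrt{\upsilon_k}+\upsilon_k)$ for every $w$. By convexity, this bound persists after averaging over the points of a query. Take $A$ to index the $k$ largest values. ∎

**Lemma 2.** *Suppose the workers are used. For each query, it is negligible that $\mathcal G$ holds, $w^*\in K$, and $\mathcal L$ has no point within $\varrho=\ell\lambda/3$ of $g$.*

*Proof.* Fix a round $r$ and put $j=\lceil k_r/2\rceil$. Since $j>\gamma h/16$, we have $\upsilon_j\le16W^2$. By Lemma 1, for every $u$, fewer than $j$ workers have $|\langle u,e_i\rangle|>20\ell\bar\sigma W$. This threshold is below $\lambda$.

Next, $\lambda/\nu\ge(\ell/2)\sqrt{1+d/h}$. For fixed $u$, therefore,
$$\Pr(|\langle u,z_i^r\rangle|>\lambda)\le p_0:=e^{-\ell(1+d/h)}.$$
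The set $U_r$ is determined before this noise is drawn. So the probability that some $u\in U_r$ has $j$ such workers is at most $|U_r|(np_0)^j$. There are two cases:

- For $r=1$, we have $j\ge h/8$ and $|U_1|\le e^{13jd/h}$.
- For $r\ge2$, Theorem 2 gives $|U_r|\le|\mathcal L_{r-1}|^2\le n^{8k_r+2}\le n^{18j}$.

In both cases the probability is at most $e^{-\ell/2}$.

Outside these events, each $u\in U_r$ has at most $2(j-1)<k_r$ workers with $|\langle u,e_i+z_i^r\rangle|>2\lambda$. Any $h$ uncorrupted workers then form a support for $g$. Apply Theorem 2, noting that $32r_*\le\ell/3$. ∎

**Accurate answers suffice.** Call a query *accurate* if $\|\hat g-g\|\le\Delta/\sqrt\omega$. By (5) and $R\ge R_*$,
$$\ell^5\Big(\frac\sigma{\sqrt s}+\bar\sigma W\Big)\le\frac1{\ell^3}\Big(\frac{\mu R_*}2+\frac{\mu R}2\Big)\le\Delta.\tag{8}$$
Suppose $w^*\in K$ and all queries of the epoch are accurate. Then $\|\nabla F\|\le LR\le\Delta\sqrt T$ on $K$, and Theorem 1 gives $F(\bar w)-F(w^*)\le\mu R^2/32$. By strong convexity, $\|\bar w-w^*\|\le R/4$.

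Thus $w^*$ stays in $K$ as long as all queries are accurate. The final $K$ has diameter less than $R_*$, which is the claimed bound.

If the workers are not used, apply Lemma 1 to $D_0$ with $k=1$ and $m=s$. Every answer then has error at most $4\ell\bar\sigma W\le\Delta$, and we are done. From now on, assume the workers are used.

**An ideal execution.** Call a query *typical* if $\|g_0-g\|_V\le\ell\sigma/\sqrt s$. Let $\mathcal B$ be the event that $\mathcal G$ holds and some query is atypical or inaccurate.

In the *ideal* execution, rule (3) uses $g$ in place of $g_0$. No message or selection then depends on $D_0$. When $w^*\in K$, Bernstein's inequality and a union bound over $V$ show that an atypical query is negligible.

Let $y^*\in\mathcal L$ be the point given by Lemma 2. Except with probability $|\mathcal L|e^{-\ell}$, the selected point satisfies $\|\hat g-g\|_V\le\varrho+\ell\theta$. Since $\|\hat g-y^*\|=\|\hat g-y^*\|_V$, this implies
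$$\|\hat g-g\|\le3\varrho+\ell\theta\le\Delta/\sqrt\omega,$$
where the last step is (8). Considering the first query that fails, we conclude that $\Pr_{\rm ideal}(\mathcal B)\le\zeta^2/12$.

**The real execution.** Define a *hybrid* execution that uses $g_0$ on typical queries and $g$ on the others. It agrees with the real execution up to the first atypical query, so the two give $\mathcal B$ the same probability.

The likelihood ratio of the hybrid to the ideal execution is a product with one factor for each selection. Under the ideal law, each factor has conditional mean $1$, and it lies in $[e^{-2\sqrt\omega/\ell},e^{2\sqrt\omega/\ell}]$. Its conditional second moment is thus at most $1+16\omega/\ell^2$. By (4), the whole ratio has second moment at most $e$. Cauchy–Schwarz gives
$$\Pr_{\rm real}(\mathcal B)\le\sqrt{e\zeta^2/12}\le\zeta/2.$$
Since $\mathcal G$ fails with probability at most $\zeta/2$, the theorem follows. ∎

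### A.4 Proof of Theorem 5

For $v\in[-\frac12,\frac12]^d$, let $\mathcal P_v$ be the product distribution on $\{\pm1\}^d$ with mean $v$. Take
$$f(x;w)=\frac\mu2\|w\|^2-\frac{\sigma_1}2\langle w,x\rangle,\qquad\Theta=\frac{\sigma_1}{2\mu}[-1,1]^d.$$
Hoeffding's lemma gives $\mathbb Ee^{|\langle u,x-v\rangle|/2}\le(2\sqrt e)^{1/2}<2$ for unit $u$, so the assumptions hold. Since $w^*=\sigma_1v/(2\mu)$, it suffices to bound the error of an estimate $\hat v$. We prove the two terms separately, and the larger is at least half their sum.

**The term $1/\sqrt s$.** Let $v_\pm=(\pm1/(8\sqrt s),0,\dots,0)$. Let $h$ workers follow the protocol with data from $\mathcal P_{v_+}$, let another $h$ do so with $\mathcal P_{v_-}$, and let the rest be silent. This is a legal attack under either sign. The two executions differ only in the law of $D_0$, and Pinsker's inequality bounds their total variation distance by $1/3$. For one of the signs, the error is therefore at least $1/(8\sqrt s)$ with probability at least $1/3$.

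For the other term, let $\mathcal I=\mathbb E\|\nabla_v\ln p_v\|^2$ denote the Fisher information of an observation with density $p_v$. It adds over successive conditional laws. All likelihood ratios below are smooth in $v$ and bounded above and below, because a dataset takes finitely many values.

**Lemma 3.** *The output $Y$ of an $(\epsilon,\delta)$-DP mechanism on $m$ records from $\mathcal P_v$ has $\mathcal I\le I_*:=\min\{2md,18m^2\epsilon^2\}$.*

*Proof.* This is the score argument of [21, 22]. The score $\phi(x)$ of one record has coordinates $(x_j-v_j)/(1-v_j^2)$. It is centered, $\|\phi\|\le2\sqrt d$, and its covariance is at most $\frac43I$. The score of $Y$ is $\sum_kS_k(Y)$, where $S_k(Y)=\mathbb E[\phi(X_k)\mid Y]$. Jensen's inequality gives the first bound.

Let $Y'$ be the output after $X_k$ is resampled. Put $Z=\langle\phi(X_k),S_k(Y)\rangle$ and $Z'=\langle\phi(X_k),S_k(Y')\rangle$, and let $A=\mathbb E\|S_k\|^2=\mathbb EZ$. Then $\mathbb EZ'=0$, $\mathbb EZ'^2\le4A/3$, and $|Z|,|Z'|\le4d$. Integrating the DP inequality over tails gives
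$$\mathbb EZ_+\le e^\epsilon\,\mathbb EZ'_++4d\delta,\qquad\mathbb EZ_-\ge e^{-\epsilon}\,\mathbb EZ'_--4d\delta.$$
Hence $A\le\sinh(\epsilon)\sqrt{4A/3}+8d\delta\le A/2+9\epsilon^2$. The triangle inequality in $L^2$ gives the second bound. ∎

**Lemma 4.** *Let $v\sim\pi_0$, the law $\mathcal N(0,a^2I)$ conditioned on $[-a,a]^d$. If an observation $\mathcal T$ has $\mathcal I\le d/(4a^2)$ for all $v$, then the mutual information satisfies $I(v;\mathcal T)\le d/8$. Moreover, every estimate satisfies $\Pr(\|\hat v-v\|\le c_1a\sqrt d)\le0.1$, where $c_1=e^{-9}/\sqrt{18}$.*

*Proof.* The prior is $a^{-2}$-strongly log-concave. It therefore satisfies the log-Sobolev inequality [23]
$$\mathrm{KL}(\pi\|\pi_0)\le\frac{a^2}2\int\Big\|\nabla\ln\frac{d\pi}{d\pi_0}\Big\|^2d\pi.$$
Applying it to the posterior and averaging, as in [24], proves the first claim.

The prior density is at most $a^{-d}$, so every ball of radius $c_1a\sqrt d$ has prior mass at most $e^{-9d}$. Fano's inequality bounds the success probability by $(d/8+\ln2)/(9d)<0.1$. ∎

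Set
$$C_1=10^9,\qquad\bar{\mathcal I}=2sd+\min\{h,C_1d\}\,I_*,\qquad a^2=\frac d{4\bar{\mathcal I}}\le\frac18.$$
Then $a\sqrt d\ge c\min\{\sqrt{d/s},\mathsf W(h)\}$. We will construct an attack under which the server's view has information at most $\bar{\mathcal I}$.

If $h\le C_1d$, silence all but $h$ workers. The conditional informations of one worker's replies add up to the information of the experiment in which only that worker's parameter varies. By Lemma 3 this is at most $I_*$. The trusted data contribute at most $2sd$, so Lemma 4 applies.

Now assume $h>C_1d$, and put $p=C_1d/n$.

**Step 1: a simulated execution.** Order the replies of each round by worker. A simulator generates all replies from a belief $\pi$ about $v$, initially $\pi_0$. It updates this belief only through rare random *probes*, in the manner of label-efficient prediction [25].

Suppose worker $i$ is about to reply. Let $P_u$ be the law of an honest worker's reply, given the same history, when its records come from $\mathcal P_u$. Let $\Lambda_i(u)$ be the product of $P_u(y)/Q(y)$ over this worker's earlier replies $y$, with the laws in force at those times. Define
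$$\alpha(u)=\frac{\Lambda_i(u)}{1+\Lambda_i(u)},\qquad Q=\frac{\int\alpha(u)P_u\,\pi(du)}{\int\alpha(u)\,\pi(du)},\qquad P_u^\star=\alpha(u)P_u+(1-\alpha(u))Q.$$
Note that $\int P_u^\star\,\pi(du)=Q$.

The server receives a reply $y\sim Q$. Independently, with probability $p$, the simulator draws a probe $y'\sim P_v^\star$ and multiplies $\pi(du)$ by $P_u^\star(y')/Q(y')$.

Let $\mathcal T$ record $D_0$, the server's coins, all messages and all probes. Given the past, only $D_0$ and the probes have laws that depend on $v$. We will also use the fact that a reply $y$ of worker $i$ multiplies $1+\Lambda_i(u)$ by
$$\frac{1+\Lambda_i(u)P_u(y)/Q(y)}{1+\Lambda_i(u)}=\frac{P_u^\star(y)}{Q(y)}.\tag{9}$$

**Step 2: $\mathcal T$ has information at most $\bar{\mathcal I}$.** Fix $v$ and $i$, and let $\mathbb Q$ be the law of $\mathcal T$. Let $\Sigma_i$ be the sum, over the replies of worker $i$, of the information of the family $(P_u^\star)$ at $u=v$.

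Let $\mathbb P_u$ be the law obtained when worker $i$ replies honestly with data from $\mathcal P_u$, while everything else is generated as before with $v$. Its density with respect to $\mathbb Q$ is the final value of $\Lambda_i(u)$. Everything else forms a strategy of the other parties that does not depend on $u$. By Lemma 3, the family $(\mathbb P_u)$ has information at most $I_*$.

By convexity, $\mathbb M_u=(\mathbb P_u+\mathbb Q)/2$ has information at most $I_*/2$. By (9), its conditional laws at worker $i$'s replies are exactly $P_u^\star$, and its other conditional laws do not depend on $u$. Its information at $u=v$ is therefore $\mathbb E_{\mathbb M_v}\Sigma_i$. Since $\mathbb Q\le2\mathbb M_v$, we get $\mathbb E_{\mathbb Q}\Sigma_i\le I_*$.

The information of $\mathcal T$ is thus at most $2sd+pnI_*=\bar{\mathcal I}$. By Lemma 4, the server's error exceeds $c_1a\sqrt d$ with probability at least $0.9$.

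**Step 3: the simulator predicts well.** Let $\chi_i$ be the expected sum of $\mathrm{KL}(P_v^\star\|Q)$ over the replies of worker $i$, with $v\sim\pi_0$. The final belief $\pi_{\rm end}$ is a probability measure determined by $\mathcal T$. Gibbs' inequality and Lemma 4 give
$$p\sum_i\chi_i=\mathbb E\ln\frac{d\pi_{\rm end}}{d\pi_0}(v)\le I(v;\mathcal T)\le\frac d8.$$
Hence $\frac1n\sum_i\chi_i\le1/(8C_1)$.

**Step 4: an attacker realizes the simulation.** The attacker knows $v$ and draws the probes itself. It can compute $Q$ from the messages and probes, without $D_0$. For now, ignore its corruption budget.

The attacker maintains $\beta_i$, the probability that worker $i$ is still honest given $v$ and the record so far. Initially $\beta_i=1$. When an honest worker produces $y$, the attacker lets it through with probability $\min\{1,Q(y)/(\beta_iP_v(y))\}$, and otherwise corrupts the worker. For a corrupted worker, it sends a draw from the normalized measure $(Q-\beta_iP_v)_+$.

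Acceptance depends on the worker's data only through its messages. By induction, given $v$ and the record, the workers' hidden states are independent, and an uncorrupted worker's state has its honest conditional law. The delivered reply therefore has law
$$\min\{\beta_iP_v,Q\}+(Q-\beta_iP_v)_+=Q,$$
as required. By Bayes' rule, $\beta_i$ becomes $\min\{1,\beta_iP_v(y)/Q(y)\}$. Thus $\beta_i$ always equals $\Lambda_i(v)$ divided by its running maximum, where the initial value $1$ is included.

**Step 5: few workers are corrupted.** Let $Y=\sqrt{(1+\Lambda_i(v))/2}$. By (9), $Y^2$ is a martingale with mean $1$. At each reply of worker $i$, $Y$ is multiplied by a factor with conditional mean
$$\int\sqrt{P_v^\star Q}\ \ge\ 1-\tfrac12\mathrm{KL}(P_v^\star\|Q).$$
Stop $Y$ the first time that $|Y-1|>10^{-3}$. Since $Y\le2$ before stopping, the stopped value satisfies
$$\mathbb E(Y-1)^2=2(1-\mathbb EY)\le2\chi_i.$$
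Stopping therefore has probability at most $2\cdot10^6\chi_i$. If it never occurs, $\Lambda_i(v)$ stays in $[0.996,1.005]$, and the final $\beta_i$ is at least $0.991$.

By Step 3, the expected fraction of corrupted workers is at most $0.009+2\cdot10^6/(8C_1)<0.01$. By Markov's inequality, more than $n/2$ workers are corrupted with probability at most $0.02$.

The budget is $n-h\ge n/2$. An attacker that stops at its budget thus causes error above $c_1a\sqrt d$ with probability at least $0.88$ when $v\sim\pi_0$. The same holds for some fixed $v$. ∎

### A.5 Proof of Theorem 6

In both variants, the server works alone when $W=\sqrt{d/s}$. The privacy proof is unchanged. For utility, only Lemma 2 needs to be proved again.

**(a)** Use one round per query, and replace Algorithm 2 by the algorithm of [12]. Its main theorem, rescaled and applied with inlier fraction $\gamma/3$, states the following. Suppose that $\gamma n$ of the $n$ points have covariance at most $\lambda'^2I$ and mean within $\lambda'$ of $g$. Then the algorithm finds, in polynomial time, a list of $O(\gamma^{-2})$ points, one of which is within $O(\lambda'\ln(3/\gamma)/\sqrt\gamma)$ of $g$. If it exceeds its time or list bound, we return $\{0\}$.

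Take $\lambda'=\sqrt\gamma\,\lambda=\ell^4\bar\sigma\,\mathsf W(h)/\sqrt\omega$. The list error is then at most $\ell\lambda/3$, as Lemma 2 requires. It suffices to show that every set $H$ of $h$ workers and every unit $u$ satisfy
$$\frac1h\sum_{i\in H}\langle u,e_i+z_i\rangle^2\le\lambda'^2.$$

For the sampling errors, Lemma 1 and $\epsilon\le1$ give
$$\frac1h\sum_{i\in H}\langle u,e_i\rangle^2\le\frac{2\ell^2\bar\sigma^2}h\sum_{k\le h}(\upsilon_k+\upsilon_k^2)\le2\ell^2\bar\sigma^2\left(\frac{\ell(1+d/h)}m+\frac{2+4d^2/h}{m^2}\right)\le\frac{\lambda'^2}4.$$

For fixed $H$, the $h\times d$ noise matrix has operator norm at most $\nu(\sqrt h+\sqrt d+\sqrt{h\ell})$, except with probability $2e^{-h\ell/2}$ [27]. This bound is at most $\sqrt h\,\lambda'/2$. A union bound over the at most $n^h$ sets $H$ completes the argument.

**(b)** There are at most $\kappa^2\ell^8$ rounds, so each worker can use a fresh block of $m'$ records in every round. Replace $m$ by $m'$ in (2) and in $\nu$.

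Consider the workers that are honest at the start of a round. Against a message-only attacker, their new blocks are independent of each other, of the query and of $U_r$. Apply Bernstein's inequality with $t=\ell(1+d/h)+\ln2$, for which $t/m'\le2\ell W^2$. Together with the clipping bias bound in Lemma 1, this gives $\Pr(|\langle u,e_i\rangle|>\lambda)\le p_0$ for each fixed $u$.

The union bound used for the noise in Lemma 2 therefore applies to the sampling errors as well, and Lemma 2 holds with the new $W$. ∎
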